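# Random guessing can be unbeatable when unknown noise rates exceed one third

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more classes, noisy labels with unknown noise rates do not determine the Bayes classifier. We ask whether they determine any classifier that is better than a uniform guess. Suppose the $K$ classes are known to be balanced and each label is flipped with probability at most $\rho$. One might expect $\rho<1/2$ to suffice. We show that the threshold is instead $1/3+\Theta(\sqrt{d/K})$, where $d$ is the affine dimension of the class-conditional distributions. Below $1/3$, a one-versus-rest weighted ERM secures an order-optimal share of the Bayes advantage. For any fixed $\rho>1/3$ and large $K$, no learner need beat chance, even if the Bayes accuracy is of order $\sqrt K$ times chance. This order is also optimal.

## 1 Introduction

We study classification with labels in $[K]=\{1,\dots,K\}$ when the learner sees $(X,Y')$ in place of $(X,Y)$. The noise is instance independent and is described by an unknown column-stochastic matrix $E$:
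$$P(Y'=k'\mid Y=k,X=x)=E_{k'k}.$$

Bakshi & Maity (2023) gave the learner the clean class probabilities and the promise $\det E>0$. They showed that, in general, this information identifies the Bayes classifier only for two balanced classes. Their counterexample for $K\ge3$ balanced classes permutes the labels, so it disappears once each label is known to be correct more often than not.

We keep the balanced setting, add that promise, and lower the goal as far as possible. *Is there a classifier, computable from the noisy distribution, whose clean accuracy is certain to exceed $1/K$?* Our results are as follows.

- We locate the largest flip rate at which the answer is always yes. It is $1/3+\Theta(\sqrt{d/K})$, uniformly in $K$ and in the dimension $d$ of the signal. It reaches $1/2$ when the class-conditional distributions are linearly independent.
- For flip rates below $1/3$, we turn class-balanced weighted empirical risk minimization (ERM) into a multiclass rule that beats chance whenever the features are informative.
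- For flip rates above $1/3$ and large $K$, we construct indistinguishable models with Bayes accuracy of order $K^{-1/2}$ on which every learner has average accuracy exactly $1/K$.

Earlier work is reviewed in Appendix A.

## 2 Identifiability of a better-than-chance classifier

Let $p=\mathbf 1/K$, and regard $P_{X,Y'}$ as known. For $\rho<1/2$, let $\mathcal Q_\rho$ consist of the distributions $Q$ of $(X,Y,Y')$ such that (1) $Q_{X,Y'}=P_{X,Y'}$, (2) the noise is instance independent, (3) $Q_Y=p$, and (4) the diagonal entries of the noise matrix $E_Q$ are at least $1-\rho$. Condition (4) implies $\det E_Q>0$, so $\mathcal Q_\rho$ is contained in the class $\mathcal Q(K,p)$ of Bakshi & Maity.

Write $\eta_Q(x)$ and $\eta'(x)$ for the clean and noisy posterior vectors. A classifier is a measurable map $f:\mathcal X\to\Delta([K])$ that gives the distribution of the predicted label. Its advantage over chance, and the Bayes advantage, are
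$$\operatorname{Adv}_Q(f)=\mathbb E\langle f(X),\eta_Q(X)\rangle-\tfrac1K,\qquad \operatorname{Adv}^\star_Q=\mathbb E\max_k\eta_{Q,k}(X)-\tfrac1K .$$

Put $p'=P_{Y'}$ and
$$\xi(x)=\eta'(x)-p',\qquad \Sigma=\mathbb E\,\xi(X)\xi(X)^\top,\qquad d=\operatorname{rank}\Sigma .$$
The *rank* $d$ is observable. Since $\xi=E_Q(\eta_Q-p)$, it equals the affine dimension of the clean class-conditional distributions. Thus $d=0$ means that $X$ and $Y$ are independent, and $d=K-1$ means that these distributions are linearly independent.

We say that *chance can be beaten* if one classifier $f$ has $\operatorname{Adv}_Q(f)>0$ for all $Q\in\mathcal Q_\rho$. Let $\rho^\star(K,d)$ be the supremum of the $\rho<1/2$ for which chance can be beaten for every $P_{X,Y'}$ of rank $d$, on any feature space, with $\mathcal Q_\rho\neq\emptyset$. Our main result is proved in Appendix B.

**Theorem 2.1 (The threshold for beating chance).** *For all $K\ge2$ and $1\le d\le K-1$,*
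$$\frac13+\frac1{200}\sqrt{\frac dK}\;\le\;\rho^\star(K,d)\;\le\;\frac13+\frac34\sqrt{\frac dK}.$$
*Moreover, $\rho^\star(K,K-1)=1/2$.*

### 2.1 The identifiable cases

For $\rho<1/3$, it is enough to run the binary weighted ERM of Bakshi & Maity once for each label. For $\phi:\mathcal X\to\{0,1\}$, the population risk for label $k$ is
$$R_k(\phi)=(1-p'_k)\,P(Y'=k,\ \phi(X)=0)+p'_k\,P(Y'\ne k,\ \phi(X)=1).$$
Given $\phi_1,\dots,\phi_K$, define $f_\phi$ as follows. Draw $k$ uniformly and predict it if $\phi_k(x)=1$. Otherwise predict a fresh uniform label. This rule does not use $\rho$.

**Lemma 2.2 (One-versus-rest weighted ERM).** *If $\rho<1/3$, then for all $Q\in\mathcal Q_\rho$,*
$$\operatorname{Adv}_Q(f_\phi)\ge\frac{(1-3\rho)\operatorname{Adv}^\star_Q-\sum_k\{R_k(\phi_k)-\inf R_k\}}{(1-\rho)K}.$$
*Conversely, for $K\ge4$ and $0<\rho<1/2$, no method can guarantee a fraction of $\operatorname{Adv}^\star_Q$ larger than $(1-\rho)/\{\rho(\lfloor K/2\rfloor-1)\}$.*

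Hence any consistent binary learners eventually beat chance. For fixed $\rho\in(0,1/3)$, the share of the Bayes advantage that can be guaranteed is $\Theta(1/K)$.

Each of two observable conditions lets us beat chance at flip rates up to $1/2$. Below, $\Sigma^+$ denotes the pseudoinverse.

**Lemma 2.3 (Flip rates up to one half).** *Let $0<\rho<1/2$ and $Q\in\mathcal Q_\rho$.*

1. *If $d=K-1$, then for small $t>0$ the map $f=p+t\Sigma^+\xi$ is a classifier, and*
$$\operatorname{Adv}_Q(f)=t\,(\operatorname{tr}E_Q^{-1}-1)\ge t(K-1).$$
2. *If $d\ge1$ and $K\max_kp'_k<(1-\rho)/\rho$, then $\operatorname{Adv}_Q(\eta')>0$.*

The identity in part 1 needs only the invertibility of $E_Q$. For $K=2$ we have $\operatorname{tr}E^{-1}-1=1/\det E$. So $\operatorname{tr}E^{-1}>1$ is a multiclass extension of the binary condition $\det E>0$, and at full rank it allows chance to be beaten. Both lemmas are proved in Appendix D.

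### 2.2 The non-identifiable case

Chance can be unbeatable already at $K=19$ and $\rho=3/7$ (Lemma B.2). With many classes, this happens even when the clean problem is far from random.

**Theorem 2.4 (A large but unlearnable advantage).** *For each $\rho\in(1/3,1/2)$ there is $c_\rho>0$ such that the following holds for all sufficiently large $K$. There are a distribution $P_{X,Y'}$ on a finite feature space and models $Q_1,\dots,Q_N\in\mathcal Q_\rho$, each of Bayes accuracy at least $c_\rho/\sqrt K$, such that*
$$\frac1N\sum_{i=1}^N\operatorname{Adv}_{Q_i}(f)=0\qquad\text{for every classifier } f.$$
*The order $K^{-1/2}$ is optimal: if $Q\in\mathcal Q_\rho$ has Bayes accuracy above $\{(1-\rho)K\}^{-1/2}$, then $\operatorname{Adv}_Q(\eta')>0$.*

The training data have the same law under every $Q_i$. At any sample size, therefore, every learner has expected accuracy at most $1/K$ under one of them. The proof is in Appendix C. There we also show that these examples are limits of full-rank ones, so full rank secures no uniform share of the Bayes advantage in this regime.

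## 3 Discussion

Knowing that the classes are balanced and that most labels in every class are correct does not ensure that anything better than a guess can be learned. Uniformly over the number of classes and the feature distributions, the breakdown point is one third.

We have not determined the best constant in front of $\sqrt{d/K}$. Between $1/3$ and $\rho^\star(K,d)$, our positive result concerns identification, and we give no sample complexity. Our positive rules are randomized. When $P_X$ is nonatomic they can be made deterministic without changing any of the numbers $\mathbb E[f_k(X)\eta'_l(X)]$, and hence without changing any advantage (Dvoretzky et al., 1951).

## A Related work

**Binary problems with unknown noise rates** are well understood. Balanced error can be optimized without the rates (Menon et al., 2015). For balanced classes, peer loss (Liu & Guo, 2020) and weighted ERM (Bakshi & Maity, 2023) recover the Bayes classifier. The population minimizers in Lemma 2.2 record the signs of a centered joint distribution, an idea that underlies the correlated agreement mechanism of Shnayder et al. (2016).

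**Multiclass guarantees** usually restrict the noise or the class overlap. Symmetric noise is harmless up to rate $(K-1)/K$ (Priebe et al., 2022), and diagonally dominant noise is harmless when the clean labels are deterministic (Chen et al., 2021; Zhu et al., 2024). Zhu et al. also show that only symmetric noise preserves the Bayes classifier for all distributions, and they give minimax bounds for instance-dependent noise. Under purity or scattering assumptions the noise matrix itself is identified (Blanchard & Scott, 2014; Li et al., 2021). We make none of these assumptions, and we know of no earlier threshold for beating chance in this setting.

**The tools** we borrow are the inversion of the noise matrix, familiar from loss correction (Patrini et al., 2017), and Lewis's (1978) basis for subspaces of $\ell_1$. The last claim of Theorem 2.4 uses the comparison between posterior sampling and Bayes accuracy found in Cover & Hart (1967).

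## B Proof of Theorem 2.1

Throughout the appendices, $|\cdot|$ is the Euclidean norm and $r=\rho/(1-\rho)<1$. For $\rho>0$, the noise matrices allowed by condition (4) are exactly
$$E=(1-\rho)I+\rho S=(1-\rho)(I+rS),\qquad S\text{ column-stochastic}.$$
If chance can be beaten at $\rho$, it can be beaten at every smaller value. The equality $\rho^\star(K,K-1)=1/2$ follows from Lemma 2.3. It remains to prove the two inequalities.

### B.1 A criterion

Let $\mathcal E=\{E_Q:Q\in\mathcal Q_\rho\}$. It consists of the matrices above that satisfy $Ep=p'$ and $E^{-1}\eta'(X)\ge0$ almost surely, so it is compact. For $Q\in\mathcal Q_\rho$,
$$\operatorname{Adv}_Q(f)=\mathbb E\langle f(X),E_Q^{-1}\xi(X)\rangle. \tag{1}$$

**Lemma B.1.** *Suppose $\mathcal Q_\rho\ne\emptyset$. Chance can be beaten if and only if $0\notin\mathcal C:=\operatorname{conv}\{E^{-1}\Sigma:E\in\mathcal E\}$.*

*Proof.* Suppose $M\Sigma=0$ for a convex combination $M$ of inverses. Then $\mathbb E|M\xi(X)|^2=0$. By (1), the same combination of advantages vanishes for every $f$.

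Otherwise, let $C\ne0$ be the point of the compact convex set $\mathcal C$ with least Frobenius norm. Since $\mathbf 1^\top E^{-1}=\mathbf 1^\top$ and $\mathbf 1^\top\Sigma=0$, we have $\mathbf 1^\top C=0$. As $\xi$ is bounded, $f=p+tC\xi$ is a classifier for small $t>0$. By (1) and the minimality of $C$,
$$\operatorname{Adv}_Q(f)=t\operatorname{tr}(C^\top E_Q^{-1}\Sigma)\ge t\|C\|_F^2>0.\qquad\square$$

### B.2 Below the threshold

Take $\rho=\frac13+\frac1{200}\sqrt{d/K}$ and define
$$\kappa=\frac r{1-r},\qquad \delta=\kappa-1=\frac{3\rho-1}{1-2\rho},\qquad\text{so that}\quad 0<\delta\le0.047\sqrt{d/K}. \tag{2}$$
Suppose that chance cannot be beaten for some distribution of rank $d$. By Lemma B.1 there is a finitely supported random $E\in\mathcal E$ for which $\mathbb E[E^{-1}]$ vanishes on $V=\operatorname{range}\Sigma$. In this subsection, expectations refer to this random matrix.

The constraint $Ep=p'$ makes the row sums $s_k$ of $S$ **nonrandom**, with $\sum_ks_k=K$. This is where the known class probabilities enter.

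Let $B\in\mathbb R^{K\times d}$ be a Lewis basis of $V$ (Lemma D.1), with rows $b_k$ and weights $\omega_k=|b_k|$. Set
$$U=(I+rS)^{-1}B,\qquad W=rSU=B-U .$$
Then $\mathbb EU=0$, so $\mathbb EW=B$.

Let $\|M\|$ denote the sum of the Euclidean norms of the rows of a matrix $M$. We have $\|SM\|\le\|M\|$ and $\|B\|=d$. Write $w_k$ for the rows of $W$, and put
$$a_k=\mathbb E|w_k|\ge\omega_k,\qquad a=\sum_ka_k\ge d.$$

**Step 1: the rows of $W$ and $B$ are rarely of comparable size.** Let $\Delta=d+\|W\|-\|U\|\ge0$. The inequality $\|W\|\le r\|U\|$ rearranges to $\|W\|/\kappa+\Delta\le d$. Taking expectations gives
$$a-d\le\delta d,\qquad \mathbb E\Delta\le d-d/\kappa\le\delta d. \tag{3}$$

Define $h_k=\omega_k|w_k|/(\omega_k+|w_k|)$, with $h_k=0$ if either row is zero. For nonzero rows, let $c_k$ be the cosine of the angle between them. The identity
$$(\omega_k+|w_k|)^2-|b_k-w_k|^2=2\omega_k|w_k|(1+c_k)$$
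and the triangle inequality imply
$$\omega_k+|w_k|-|b_k-w_k|\ge h_k(1+c_k).$$
Since $h_k\le|w_k|$, we also have
$$|w_k|-\langle w_k,b_k\rangle/\omega_k\ge h_k(1-c_k).$$
When $w_k=0$, both left sides and $h_k$ vanish. We add the two inequalities, sum over $k$ with $\omega_k>0$, and use $\mathbb Ew_k=b_k$ and (3):
$$\sum_k\mathbb Eh_k\le\tfrac12(\mathbb E\Delta+a-d)\le\delta d. \tag{4}$$

**Step 2: the Lewis weights are small.** We have $W=MB$ with $M=-\sum_{j\ge1}(-rS)^j$. Each column of $M$ has $\ell_1$ norm at most $\kappa$. By Lemma D.1, $B=\operatorname{diag}(\sqrt\omega)\,O$ with $O^\top O=I_d$. Therefore
$$\sum_k|w_k|^2\le\|M\operatorname{diag}(\sqrt\omega)\|_F^2\le\kappa^2d. \tag{5}$$

For $\omega_k>0$, the Cauchy–Schwarz inequality and $\omega_ka_k\le a_k^2\le\mathbb E|w_k|^2$ give
$$\omega_k^2\le a_k^2\le\mathbb Eh_k\cdot\mathbb E\frac{|w_k|(\omega_k+|w_k|)}{\omega_k}\le\frac{2\,\mathbb Eh_k\;\mathbb E|w_k|^2}{\omega_k}.$$
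A second use of Cauchy–Schwarz, together with (4) and (5), yields
$$\Big(\sum_k\omega_k^{3/2}\Big)^2\le2\delta\kappa^2d^2. \tag{6}$$

**Step 3: the noise cannot collect enough of these weights.** Let
$$G=\{k:\omega_k>0,\ a_k\le2\omega_k\},\qquad J=\{k\in G:|w_k|>\omega_k/(10\delta)\}.$$
Markov's inequality gives $\Pr(k\in J)\le20\delta$ for every $k$.

For $k\notin G$ we have $a_k\le2(a_k-\omega_k)$. For $k\in G\setminus J$ we have $|w_k|\le(1+\frac1{10\delta})h_k$. By (3) and (4),
$$\mathbb E\sum_{k\notin J}|w_k|\le(3\delta+0.1)\,d\le0.241\,d. \tag{7}$$

Put $\tau_j=\sum_{k\in J}S_{kj}\in[0,1]$. From $W=rSB-rSW$ we obtain
$$\sum_{k\in J}|w_k|\le r\sum_j\tau_j\omega_j+r\|W\|.$$
Here $1-r=1/(2+\delta)\ge0.488$. Combining the last display with (7) and $a\ge d$ gives
$$\mathbb E\sum_j\tau_j\omega_j\ge\frac{(1-r)a-0.241d}{r}\ge0.48\,d. \tag{8}$$

Because the row sums are nonrandom,
$$\mathbb E\sum_j\tau_j^3\le\mathbb E\sum_j\tau_j=\sum_ks_k\Pr(k\in J)\le20\delta K.$$
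By (8), the inequalities of Hölder and Jensen, (6) and (2),
$$(0.48\,d)^3\le\Big(\sum_j\omega_j^{3/2}\Big)^2\,\mathbb E\sum_j\tau_j^3\le40\kappa^2\delta^2d^2K\le40(1.047)^2(0.047)^2d^3<0.1\,d^3.$$
This is impossible, since $0.48^3>0.11$. The lower bound on $\rho^\star(K,d)$ follows.

### B.3 Above the threshold

In the construction, the observed signal is spread evenly over many labels. The clean signal is this flat vector minus a spike at a hidden location, and it averages to zero over the locations. It has nearly twice the $\ell_1$ mass of the spike. By directing all of that mass to the hidden location, the noise cancels the spike with $r$ close to $1/2$, that is, with $\rho$ close to $1/3$. Extra labels keep $p'$ from revealing the location.

**Lemma B.2.** *Let $n\ge3$ and $d\ge g\ge1$ be integers. Suppose that $K\ge(2n^2g+1)d$ and $n/(3n-2)\le\rho<1/2$, and put $\lambda=2r(1-1/n)-1\in[0,1)$. There are a distribution $P_{X,Y'}$ of rank $d$ and models $Q_{i,c}\in\mathcal Q_\rho$, indexed by $(i,c)\in[n]\times\mathbb Z_d$, such that*
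$$\sum_{i,c}\operatorname{Adv}_{Q_{i,c}}(f)=0\ \text{ for all } f,\qquad \operatorname{Adv}^\star_{Q_{i,c}}\ge\frac{\lambda g(1-1/d)}{2K}.$$

*Proof.* **Labels.** Set aside $d$ *pool* labels $z_b$ and $d$ blocks of $2n^2g$ labels, both indexed by $b\in\mathbb Z_d$. Split block $b$ into $2n$ *signal* sets $I^+_{b,j},I^-_{b,j}$, $j\in[n]$, of size $g$, and $2(n-1)$ *filler* sets of size $ng$.

Let $\pi(I)$ be the uniform probability vector on a set $I$, let $\gamma$ be uniform on the pool, and let $e_k$ be the standard basis vectors. Define
$$v_{b,j}=\pi(I^+_{b,j})-\pi(I^-_{b,j}),\qquad y_b=\frac1n\sum_jv_{b,j}.$$
For a fixed pair $(i,c)$, set
$$u_b=y_b-v_{b,i}+\lambda(e_{z_{b+c}}-\gamma).$$
The entries of $u_b$ sum to zero, and the average of $u_b$ over $(i,c)$ is zero.

Within block $b$, the vector $u_b$ is positive on $I^-_{b,i}\cup\bigcup_{j\ne i}I^+_{b,j}$ and negative on the other signal labels. Each of these two sets has $ng$ labels and carries absolute mass $m=2(1-1/n)$.

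**Noise.** Put $\theta=\lambda/(1+\lambda)$. Since $rm=1+\lambda$, we have $rm(1-\theta)=1$ and $rm\theta=\lambda$. In each block, match the filler sets bijectively with the signal sets $I^\pm_{b,j}$, $j\ne i$. Define the columns of $S$ by the following table.

| Label $k$ | Column $Se_k$ |
|---|---|
| signal label of block $b$ where $u_b>0$ | $(1-\theta)\pi(I^+_{b,i})+\theta\gamma$ |
| signal label of block $b$ where $u_b<0$ | $(1-\theta)\pi(I^-_{b,i})+\theta e_{z_{b+c}}$ |
| filler label matched with the set $I$ | $(1-\theta)\pi(I)+\theta e_k$ |
| pool label | $\gamma$ |
| any remaining label | $e_k$ |

The row sums of $S$ are $n(1-\theta)$ at signal labels, $\theta$ at filler labels, $1+2\theta ng$ at pool labels, and $1$ elsewhere. They do not depend on $(i,c)$, so neither does $p'=Ep$, where $E=(1-\rho)(I+rS)$. Moreover,
$$Su_b=m(1-\theta)v_{b,i}+m\theta(\gamma-e_{z_{b+c}}),$$
and therefore
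$$Eu_b=(1-\rho)y_b. \tag{9}$$

**Features.** Let $X$ equal a symbol $*$ with probability $1/2$, and be uniform on $\mathbb Z_d$ otherwise. Define the clean posterior of $Q_{i,c}$ by
$$\eta(b)=p+\frac gKu_b,\qquad \eta(*)=p-\frac g{Kd}\sum_bu_b.$$
Every entry of $u_b$ is at least $-1/g$, where we use $d\ge g$ on the pool. The vector $\sum_bu_b$ vanishes on the pool, and its other entries have absolute value at most $1/g$. So these posteriors are probability vectors, and their mean is $p$.

By (9), the noisy posterior does not depend on $(i,c)$. Its rank is $d$, because the $y_b$ are nonzero and have disjoint supports.

At every $x$, the clean posterior averages to $p$ over $(i,c)$, which proves the first claim. Predicting $z_{b+c}$ at $b$ and guessing uniformly at $*$ proves the second. $\square$

We can now finish the proof of Theorem 2.1. If $K/d<19$, the claimed upper bound exceeds $1/2$ and there is nothing to show. Otherwise, let $n\ge3$ be the largest integer with $2n^2+1\le K/d$. Then
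$$\sqrt{K/d}<\sqrt{2(n+1)^2+1}\le\tfrac32(n+1).$$
Lemma B.2 with $g=1$ gives
$$\rho^\star(K,d)-\frac13\le\frac2{9n-6}\le\frac{n+1}{3n-2}\sqrt{\frac dK}\le\frac34\sqrt{\frac dK}.\qquad\square$$

## C Proof of Theorem 2.4

Fix $n\ge3$ with $n/(3n-2)<\rho$, so that $\lambda>0$. Apply Lemma B.2 with
$$d=g=\Big\lfloor\sqrt{K/(2n^2+1)}\Big\rfloor.$$
Each resulting model has Bayes advantage at least $\lambda(g-1)/(2K)$. For large $K$ this is at least $c_\rho/\sqrt K$, with $c_\rho>0$ depending only on $\rho$.

For the optimality claim, note that $\eta'\ge(1-\rho)\eta_Q$ entrywise. By Jensen's inequality,
$$\mathbb E\langle\eta',\eta_Q\rangle\ge(1-\rho)\,\mathbb E|\eta_Q|^2\ge(1-\rho)\big(\mathbb E\max_k\eta_{Q,k}\big)^2.$$
The right side exceeds $1/K$ under the stated condition. $\square$

**Full-rank perturbations.** Given $\alpha\in(0,1)$, move probability $\alpha$ proportionally to $2(K-1)$ new, equally likely feature values. Give them the noisy posteriors $p'\pm t(e_k-e_K)$, $k<K$. For small $t>0$, all of the finitely many noise matrices above remain compatible with the noisy distribution and with $p$. The rank becomes $K-1$, and each Bayes advantage retains at least a $1-\alpha$ fraction of its value. Yet every classifier has average advantage at most $\alpha$.

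## D Technical results

In the next two proofs we write $\zeta=\eta_Q-p$, so that $\xi=(1-\rho)\zeta+\rho S\zeta$.

*Proof of Lemma 2.2.* Expanding the risk gives $R_k(\phi)=p'_k(1-p'_k)-\mathbb E[\phi\,\xi_k]$, which is minimized by $\phi=\mathbb 1\{\xi_k>0\}$. Now write $\phi=(\phi_1,\dots,\phi_K)$, and let $D$ be the sum of the excess risks. Since the entries of $\xi$ sum to zero,
$$\mathbb E\langle\phi,\xi\rangle=\tfrac12\mathbb E\|\xi\|_1-D.$$

Put $T=\frac12\mathbb E\|\zeta\|_1$, and note that $T\ge\operatorname{Adv}^\star_Q$. The matrix $S$ does not increase the $\ell_1$ norm and preserves zero sums. Hence $\|\xi\|_1\ge(1-2\rho)\|\zeta\|_1$ and $\langle\phi,S\zeta\rangle\le\frac12\|\zeta\|_1$. It follows that
$$(1-\rho)\,\mathbb E\langle\phi,\zeta\rangle=\mathbb E\langle\phi,\xi\rangle-\rho\,\mathbb E\langle\phi,S\zeta\rangle\ge(1-3\rho)T-D.$$
The vector $f_\phi(x)$ differs from $\phi(x)/K$ by a multiple of $\mathbf 1$. So $\operatorname{Adv}_Q(f_\phi)=\mathbb E\langle\phi,\zeta\rangle/K$, and the first claim follows.

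For the converse, choose disjoint sets $I^+,I^-\subset\{3,\dots,K\}$ of size $\ell=\lfloor K/2\rfloor-1$, and put $y=\pi(I^+)-\pi(I^-)$. We define two models, indexed by $\sigma=\pm1$. The matrix $S_\sigma$ sends $I^\sigma$ to label $1$ and $I^{-\sigma}$ to label $2$. Its first two columns are $(e_1+e_2)/2$, and it fixes any remaining label. The two matrices have the same row sums.

The vectors $u_\sigma=y-\sigma r(e_1-e_2)$ satisfy $(I+rS_\sigma)u_\sigma=y$. Let $X$ be a uniform sign, and let the clean posterior be $p+Xu_\sigma/K$. The two models then share a noisy distribution, and each has Bayes advantage at least $r/K$. Their average posterior is $p+Xy/K$, so any classifier has advantage at most $1/(\ell K)$ in one of them. In that model it obtains at most a fraction $1/(r\ell)$ of the Bayes advantage. $\square$

*Proof of Lemma 2.3.* For part 1, the vector $\Sigma^+\xi$ is bounded and has zero sum, so $f$ is a classifier for small $t$. Since $d=K-1$, we have $\Sigma\Sigma^+=I-\mathbf 1\mathbf 1^\top/K$. By (1) and $\mathbf 1^\top E_Q^{-1}=\mathbf 1^\top$,
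$$\operatorname{Adv}_Q(f)=t\operatorname{tr}(E_Q^{-1}\Sigma\Sigma^+)=t(\operatorname{tr}E_Q^{-1}-1).$$
Gershgorin's theorem, applied to columns, places each eigenvalue $z$ of $E_Q$ in the disc $|z-\frac12|\le\frac12$, with $z\ne0$. Thus $\operatorname{Re}(1/z)\ge1$, and $\operatorname{tr}E_Q^{-1}\ge K$.

For part 2, the row sums of $S$ satisfy $Kp'_k=1-\rho+\rho s_k$. The hypothesis is therefore equivalent to $r^2s_{\max}<1$, where $s_{\max}=\max_ks_k$. The columns of $S$ sum to one, so Schur's test bounds its spectral norm by $\sqrt{s_{\max}}$. Using $\mathbb E\zeta=0$ and $d\ge1$,
$$\operatorname{Adv}_Q(\eta')=\mathbb E\langle\xi,\zeta\rangle\ge(1-\rho)\big(1-r\sqrt{s_{\max}}\big)\,\mathbb E|\zeta|^2>0.\qquad\square$$

**Lemma D.1 (Lewis, 1978).** *Every $d$-dimensional subspace of $\mathbb R^K$ is the column space of a matrix $B\in\mathbb R^{K\times d}$ whose rows satisfy*
$$\sum_{k:\,b_k\ne0}\frac{b_kb_k^\top}{|b_k|}=I_d.$$
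*Consequently, the weights $\omega_k=|b_k|$ sum to $d$, and $B=\operatorname{diag}(\sqrt\omega)\,O$ with $O^\top O=I_d$.*

*Proof.* Start with any basis matrix, with rows $b_k^0$. Minimize $\sum_k|Ab^0_k|-\log|\det A|$ over invertible $A$. The first term is a norm on $d\times d$ matrices, so the minimum is attained. Set $b_k=Ab_k^0$ at a minimizer. Differentiating along $(I+tM)A$ at $t=0$ gives
$$\sum_{k:\,b_k\ne0}\frac{b_k^\top Mb_k}{|b_k|}=\operatorname{tr}M\qquad\text{for every } M,$$
which is the stated identity. Its trace gives $\sum_k\omega_k=d$. Finally, let $O$ have rows $b_k/\sqrt{\omega_k}$, with a zero row wherever $\omega_k=0$. $\square$
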